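# Optimal convergence rates of the (1+1)-ES under log-normal noise: step-size, scale invariance and reevaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution Strategies (ESs) can converge log-linearly under multiplicative noise, but this says little about their speed. In this paper, we determine the best speed of the (1+1)-ES on the function $\|x\|^\alpha\exp(\sigma_\epsilon\mathcal N(0,1))$, for fixed noise strength and large dimension $d$. With $\tau=d\sigma_\epsilon/\alpha$, it equals $\exp(-\tau^2(1/4+o(1)))$, and we compute the next term of the exponent. The optimal scale-invariant step-size is asymptotically $(3\pi^2)^{1/4}d^{-3/4}$ times the distance to the optimum, whatever the noise strength. Unlike in the noiseless case, the scale-invariant rule is not optimal: it loses a factor $\exp(\Theta(d^{3/2}))$ to explicit rules. Moreover, the best reevaluation policy changes the constant $1/4$ into exactly $1/8$, and periodic reevaluation attains this value. This confirms, in the present model, a conjecture of Arnold.

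**Keywords:** Noisy optimization, Evolution Strategies, Convergence rates, Optimal step-size, Overvaluation, Reevaluation, Markov chains, Drift conditions.

## 1 Introduction

The error made in evaluating an objective function is often proportional to the value being measured. The basic model of this situation is the sphere function with multiplicative noise, $\|x\|^\alpha\xi$ for $x\in\mathbb R^d$, where $\xi$ is drawn anew at each evaluation. The simplest Evolution Strategy (ES) for minimizing it is the (1+1)-ES. It keeps one point, the parent, and replaces it by a Gaussian perturbation whenever the perturbation receives a smaller value.

Without noise, the speed of this algorithm is well understood. The best step-size rule is the *scale-invariant* one, which uses a fixed multiple $\sigma$ of the distance to the optimum [1]. In large dimension the best multiple is about $1.224/d$, and the logarithm of the distance then decreases by about $0.202/d$ per iteration [2]. The one-fifth success rule achieves the same order $1/d$ [3, 4].

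With noise, the parent tends to owe part of its recorded value to luck. Arnold and Beyer [5] studied this *overvaluation* for noise of strength proportional to $1/d$, using approximations for $d\to\infty$. Jebalia, Auger and Hansen [6] gave a rigorous analysis in finite dimension. They proved that the scale-invariant (1+1)-ES converges log-linearly if the infimum of the support of $\xi$ is positive, and diverges if it is finite and negative. This led them to recommend log-normal noise, which is also used in the BBOB testbed [7]. For that noise the infimum is zero, a value their theorem excludes. Their rate is an integral against an unknown invariant measure, and its size is not estimated.

The discussion in [6] presents the scale-invariant rule as the best case for step-size adaptation. However, the optimality of this rule is a theorem about noiseless functions. The first question of this paper is whether it survives noise, and what the best step-size and the best speed are for the recommended noise model.

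The second question concerns reevaluation of the parent. As reported in [6], Arnold [8] conjectured that the best policy does not reevaluate in every iteration. We ask how much the best policy gains.

Let $\sigma_\epsilon$ be the standard deviation of $\ln\xi$, let $\tau=d\sigma_\epsilon/\alpha$, and let $s$ be the long-run decrease per iteration of the logarithm of the distance to the optimum. For fixed $\sigma_\epsilon$ and $\alpha$ and for $d\to\infty$, our answers are as follows.

| Strategy | $-\tau^{-2}\ln s$ |
|---|---|
| Best scale-invariant rule, no reevaluation | $\frac14+(\pi/\sqrt{12}+o(1))d^{-1/2}$, with $\pi/\sqrt{12}\approx0.907$ |
| Best of all step-size rules, no reevaluation | $\frac14+(J^*+o(1))d^{-1/2}$, with $J^*\approx0.836$ |
| Scale-invariant rule, reevaluation in every iteration | at least $\frac14-o(1)$, if $s>0$ at all |
| Best rule and best reevaluation policy | $\frac18+o(1)$ |

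To our knowledge, even the order $d^2$ of $-\ln s$ has not appeared in the literature, but related effects are known in other models. Park et al. [9] studied the competition between a fitness gradient and growing noise records in adaptive walks. Lengler, Schiller and Sieberling [10] proved that a similar mechanism makes elitist algorithms superpolynomially slow on randomly distorted functions of bit strings. In the other direction, Antipov and Doerr [11] showed that omitting reevaluation can improve robustness on bit strings.

The closest quantitative analogue comes from statistics. With Gaussian log-noise of variance $\tau^2$, the limiting acceptance rate of the pseudo-marginal Metropolis algorithm also has leading exponent $\tau^2/4$ [12]. That computation rests on an explicit invariant law, which is not available here. We use exponential drift functions, as in Hajek's method [13], with an exponent that varies with the overvaluation.

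The rest of the paper proceeds as follows. Section 2 defines the model, and Section 3 explains informally where the constants come from. Section 4 treats the algorithm without reevaluation, and Section 5 the algorithm with reevaluation. Section 6 discusses the results. All proofs are in the appendix.

### Preliminary notations

We write $\mathrm e_1=(1,0,\dots,0)\in\mathbb R^d$ and $t^+=\max(t,0)$. The vector $\mathcal N$ is standard normal in $\mathbb R^d$, and $\phi$ is the density of the law $\mathcal N(0,\tau^2)$. Asymptotic notation refers to $d\to\infty$ with $\sigma_\epsilon$ and $\alpha$ fixed, so that $\tau$ is proportional to $d$. We abbreviate "almost surely" to "a.s.".

## 2 Mathematical model for the noise and for the algorithm

### 2.1 Fitness function model

Let $\alpha,\sigma_\epsilon>0$ and let $g$ be strictly increasing. We minimize

$$\mathcal F(x)=g(\|x\|^\alpha\xi),\qquad \xi=\exp(\sigma_\epsilon\mathcal N(0,1)),\tag{1}$$

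with independent noise at each evaluation. For $\alpha=2$, the parameter $\tau=d\sigma_\epsilon/\alpha$ corresponds to the normalized noise strength of [5].

### 2.2 The (1+1)-ES with an arbitrary step-size rule

Let $X_n$ be the parent and $O_n$ the noise factor in its recorded value. Initially $X_0\ne0$ is fixed and $O_0$ has the law of $\xi$. Let $\mathcal A_n$ be the $\sigma$-algebra of the past at iteration $n$. The mutation $\mathcal N_n$ and the noise $\xi_n$ are copies of $\mathcal N$ and $\xi$, independent of each other and of $\mathcal A_n$.

A *step-size rule* is any sequence of positive $\mathcal A_n$-measurable variables $\sigma_n$. The offspring is $\tilde X_n=X_n+\sigma_n\|X_n\|\mathcal N_n$. If $\|\tilde X_n\|^\alpha\xi_n<\|X_n\|^\alpha O_n$, the iteration is a *success* and $(X_{n+1},O_{n+1})=(\tilde X_n,\xi_n)$. Otherwise the pair is unchanged.

The factor $\|X_n\|$ is only a normalization. The definition includes success rules, self-adaptation, and rules that know the optimum. The scale-invariant rule is $\sigma_n\equiv\sigma$.

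The *upper speed* is

$$\bar s=\limsup_{n\to\infty}\frac1n\ln\frac{\|X_0\|}{\|X_n\|}.$$

When this sequence converges a.s. to a constant, we call the limit the *speed* $s$. The rate $\gamma$ of [6] is then $-s$. The *best speed* of a class of strategies is the supremum, over the class, of the essential supremum of $\bar s$. We write $\bar p$ for the upper limit of the fraction of successes.

We work with the variables

$$S_n=-d\ln\|X_n\|,\quad Y_n=-d\ln\frac{\|\tilde X_n\|}{\|X_n\|},\quad Z_n=-\frac d\alpha\ln O_n,\quad \eta_n=-\frac d\alpha\ln\xi_n .$$

Thus $Z_n$ is the overvaluation of the parent, $\eta_n$ has density $\phi$, and

$$(S_{n+1},Z_{n+1})=\begin{cases}(S_n+Y_n,\ \eta_n)&\text{if }Y_n+\eta_n>Z_n,\\ (S_n,\ Z_n)&\text{otherwise.}\end{cases}\tag{2}$$

By isotropy, the conditional law of $Y_n$ given $\mathcal A_n$ is that of $Y=-d\ln\|\mathrm e_1+\sigma\mathcal N\|$ with $\sigma=\sigma_n$. For $0<v<1$ we set

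$$G(y)=P(Y>y),\qquad M(v)=E(e^{vY}),\qquad K(v)=\int_{\mathbb R}G(y)e^{vy}\,dy=\frac{M(v)}v .$$

## 3 Motivation: where does the time go?

### 3.1 An informal computation

This subsection is heuristic and is not used in the proofs.

Suppose that $Z_n=v\tau^2$. Near this level, $\phi$ is almost exponential with rate $v$. A success then changes $Z_n$ by $-y$, where $y$ has approximate density $G(y)e^{vy}/K(v)$. Hence $e^{(v-u)Z_n}$ is locally a martingale if $K(u)=K(v)$. Let $u(v)$ be the smallest solution of this equation.

The fraction of successes that reach the level $v\tau^2$ should be about $\exp(-\tau^2\int_0^v(t-u(t))\,dt)$. Leaving that level takes about $\exp(\tau^2v^2/2)$ iterations. The product of the two increases up to $v=1$, so the mean time per success should be about $\exp(\tau^2\int_0^1u)$.

For small steps in large dimension, $u(v)$ is close to $\min(v,1-v)$, whose integral is $1/4$. A typical parent has $v\approx1/2$ and lives for only $e^{\tau^2/8}$ iterations. Almost all the time is therefore spent on rare parents with twice the typical overvaluation. Occasional reevaluation should remove them.

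### 3.2 Two properties of the mutation

The first property is a one-sided form of the symmetry $v\leftrightarrow1-v$. It holds without approximation.

**Lemma 1** *For all $d\ge1$, $\sigma>0$ and $y\ge0$, we have $G(y)\le e^{-y}G(-y)$.*

Proof: see the appendix.

The second property locates $u(v)$ more precisely. For $0<v<1$ and $c>0$, define

$$\ell(v)=\frac1{v-1/2}\ln\frac v{1-v},\qquad D(v,c)=\frac{\ell(v)}c+c\,v(1-v),\tag{3}$$

with $\ell(1/2)=4$. The function $\ell$ is smooth and at least $4$.

**Lemma 2** *Let $d\ge3$, $\sigma^2=c\,d^{-3/2}$ and $u,v\in(0,1-2/d]$. Write $u=1-v+\Delta/\sqrt d$.*

1. *We have $M(v)\le1$. For every fixed $C$, uniformly in $c\le C$, $u$ and $v$, we have $\ln M(v)=O(\sqrt d)$ and*
$$\ln\frac{K(v)}{K(u)}=c\Big(v-\frac12\Big)\big(\Delta-D(v,c)\big)+\ln\frac u{1-v}+O\Big(\frac{1+\Delta^2}{\sqrt d}\Big).\tag{4}$$
2. *Let $I\subset(1/2,1)$ be compact and let $\Delta_0>0$. There is $C$ such that, for large $d$, all $v\in I$ and all $|\Delta|\le\Delta_0$, the ratio $K(v)/K(u)$ is decreasing in $c\in[C,\infty)$.*

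Proof: see the appendix.

Thus $u(v)\approx1-v+D(v,c)/\sqrt d$ for $v>1/2$. The first term of $D$ penalizes small steps: each success beats the recorded value by some margin, and small steps convert that margin into overvaluation. The second term is a correction due to the curvature of the sphere, and it penalizes large steps. The two terms balance when $\sigma$ has order $d^{-3/4}$.

## 4 Optimal convergence rates without reevaluation

### 4.1 A bound for every rule and every dimension

**Theorem 1 (Universal bound)** *Let $d\ge1$ and $\tau\ge2$. For every step-size rule, a.s.,*

$$\bar p\le82\,\tau^4e^{-\tau^2/4}\qquad\text{and}\qquad\bar s\le\frac{21\,\tau^6}{d}\,e^{-\tau^2/4}.$$

Proof: see the appendix.

For example, $\alpha=2$ and $\sigma_\epsilon=1$ are the parameters of the sphere with severe Gaussian noise in [7]. For these parameters and $d=40$, no step-size rule has a speed above $2\cdot10^{-36}$.

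### 4.2 Rules that depend on the overvaluation

To state sharper results, put

$$\mathcal E(j)=\exp\Big(-\tau^2\Big(\frac14+\frac j{\sqrt d}\Big)\Big).$$

A *profile* is a Lipschitz function $c:\mathbb R\to[c_-,c_+]\subset(0,\infty)$ that does not depend on $d$. It defines a step-size rule and a cost:

$$\sigma_n^2=c(Z_n/\tau^2)\,d^{-3/2},\qquad J(c)=\int_{1/2}^1D(v,c(v))\,dv.\tag{5}$$

If $g$ and the model parameters are known, $Z_n$ can be computed from $\|X_n\|$ and the recorded fitness. In that case the rule needs no more information than the scale-invariant one.

**Theorem 2 (Speed of a profile)** *For every profile $c$ and all large $d$, the (1+1)-ES with the rule of Eq. 5 has a positive speed $s$, and*

$$s=\mathcal E\big(J(c)+o(1)\big).$$

Proof: see the appendix.

### 4.3 The best scale-invariant step-size

Constant profiles are scale-invariant rules. The substitution $t=2v-1$ gives $\int_{1/2}^1\ell=\int_0^1t^{-1}\ln\frac{1+t}{1-t}\,dt=\pi^2/4$. For constant $c$ we therefore have

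$$J(c)=\frac{\pi^2}{4c}+\frac c{12}.$$

We set $J(0)=J(\infty)=\infty$.

**Theorem 3 (Optimal scale-invariant rule)** *Consider scale-invariant rules with $\sigma^2d^{3/2}\to c\in[0,\infty]$ along a sequence of dimensions. For every $j<J(c)$, we have $\bar s\le\mathcal E(j)$ a.s. for all large $d$ in the sequence.*

*Consequently, the best speed of scale-invariant rules is $\mathcal E(\pi/\sqrt{12}+o(1))$. A speed of this form is achieved by*

$$\sigma=(3\pi^2)^{1/4}\,d^{-3/4},$$

*and every sequence of step-sizes that achieves it is asymptotically equivalent to this one.*

Proof: see the appendix.

The optimal step-size does not depend on $\sigma_\epsilon$ or $\alpha$. It exceeds the noiseless optimum by a factor of order $d^{1/4}$.

### 4.4 The scale-invariant rule is not optimal

**Theorem 4 (Optimal rule)** *The best speed of all step-size rules is $\mathcal E(J^*+o(1))$, where*

$$J^*=\int_0^1\sqrt{\frac{(1-t^2)\operatorname{artanh}t}{t}}\;dt<\frac{\pi}{\sqrt{12}} .$$

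*The constant $J^*$ is the limit, as $m\to\infty$, of the costs of the profiles $\min(c^*,m)$, where*

$$c^*(v)=\sqrt{\frac{\ell(v)}{v(1-v)}}\qquad(1/2\le v<1)$$

*and the profiles are extended by constants outside this interval.*

Proof: see the appendix.

The function $c^*$ is increasing, so a more overvalued parent should take larger steps. Numerically $J^*\approx0.836$, and the gain over the best scale-invariant rule is about $\exp(0.07\,\sigma_\epsilon^2d^{3/2}/\alpha^2)$.

## 5 Optimal convergence rate with reevaluation

A *reevaluation policy* decides at the start of each iteration, from the past, whether to replace $O_n$ by a fresh copy of $\xi$. The step-size is then chosen, and the iteration proceeds as before. We let $Z_n$ and $\mathcal A_n$ refer to the state after the possible reevaluation. An iteration costs at most two evaluations, so counting evaluations would change speeds by at most a factor of two.

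**Theorem 5 (Optimal reevaluation)** *Let $d\ge3$ and $\lambda=1-2/d$.*

1. *For every reevaluation policy and every step-size rule, $\bar s\le\frac4d\,e^{-\lambda^2\tau^2/8}$ a.s.*
2. *For every scale-invariant rule with reevaluation in each iteration, $\bar s\le\frac4d\,e^{-\lambda^2\tau^2/4}$ a.s.*
3. *Let $\sigma_n\equiv d^{-3/4}$, and reevaluate once every $T=\lceil\exp(\tau^2(1/8+d^{-1/4}))\rceil$ iterations. For large $d$, the speed exists and is at least $1/T$.*

*In particular, the best speed with reevaluation is $\exp(-\tau^2(1/8+o(1)))$.*

Proof: see the appendix.

**Comparison with previous results** Arnold and Beyer [5] found that overvaluation improves performance. Theorems 1 and 5 show that, under strong noise, this is true only up to a point. Some overvaluation is needed to make selection strict enough for progress, but its rare large values consume almost all the time. For the scale-invariant algorithm, both never reevaluating and always reevaluating need at least the power $2-o(1)$ of the time needed with a suitable period. This proves the conjecture of [8] for Eq. 1 in large dimension.

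## 6 Discussion

We have determined the best convergence rate of the (1+1)-ES under log-normal noise of fixed strength. Convergence is log-linear, but the time needed to gain one digit grows like $\exp(\sigma_\epsilon^2d^2/(4\alpha^2))$ to leading exponential order. No step-size rule changes this leading term. The next term separates the scale-invariant rule from the optimal one. A best-case reference for step-size adaptation under noise should therefore allow the step-size to depend on the overvaluation.

The scope of the results is limited in three ways.

1. Theorem 1 and the first two parts of Theorem 5 are explicit. The other results are asymptotic, with slowly decreasing error terms, and we have not estimated the dimension from which they are accurate.
2. We have treated log-normal noise and isotropic Gaussian mutations. The strategies that attain our bounds use the distance to the optimum.
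3. Each offspring is evaluated once. Averaging $m$ values of $\ln(\|x\|^\alpha\xi)$, when they are accessible, divides $\tau^2$ by $m$. Our bounds show how much is lost by not doing so.

## Appendix

The proofs follow the order of the statements. Auxiliary results are given where they are first needed.

**Further notations** Let $\eta$ have density $\phi$ and be independent of $Y$. Define

$$q(z)=P(Y+\eta>z),\qquad r(z)=E(Y+\eta-z)^+=\int_z^\infty q,$$

$$Lh(z)=E\big[(h(\eta)-h(z))1_{\{Y+\eta>z\}}\big].$$

By Eq. 2, these are the success probability, the mean increment of $R_n=S_n+Z_n$, and the mean increment of $h(Z_n)$ at the state $z$. Without reevaluation, $R_n$ is nondecreasing.

We always write $v=z/\tau^2$. Since $\phi(z-y)=\phi(z)e^{vy-y^2/(2\tau^2)}$, we have

$$q(z)=\phi(z)Q(v),\qquad Q(v)=\int G(y)e^{vy-y^2/(2\tau^2)}\,dy,\tag{6}$$

and $Q\le K$ on $(0,1)$. With $k=h\phi$, we also have

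$$Lh(z)+h(z)q(z)=\int G(y)\,k(z-y)\,dy.\tag{7}$$

These quantities depend on $\sigma$. In an estimate at the state $z$, the step-size is the one used at $z$. It stays fixed when $q$, $Q$ or $K$ is evaluated at another point.

### Proof of Lemma 1 (stated in Section 3.2)

Let $\rho=e^{-y/d}\le1$ and let $\varphi_\sigma$ be the density of $\sigma\mathcal N$. For $\|x\|<1$,

$$\|\rho x-\mathrm e_1\|^2-\|x-\rho\mathrm e_1\|^2=(1-\rho^2)(1-\|x\|^2)\ge0.$$

Therefore

$$G(y)=\rho^d\int_{\|x\|<1}\varphi_\sigma(\rho x-\mathrm e_1)\,dx\le\rho^dP(\|\rho\mathrm e_1+\sigma\mathcal N\|<1)\le\rho^dP(\|\rho\mathrm e_1+\rho\sigma\mathcal N\|<1).$$

The last step uses the convexity of the unit ball. The right-hand side equals $e^{-y}G(-y)$. □

In particular, for all real $y$ and $z$,

$$G(y)\le\min(1,e^{-y}),\qquad q(z)=E\,G(z-\eta)\le e^{-z+\tau^2/2}.\tag{8}$$

### Proof of Lemma 2 (stated in Section 3.2)

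Put $a=vd/2$, $b=d/2-1-a\ge0$ and $x=2\sigma^2$. We combine the identities

$$\rho^{-2a}=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-t\rho^2}dt,\qquad E\,e^{-t\|\mathrm e_1+\sigma\mathcal N\|^2}=(1+xt)^{-d/2}e^{-t/(1+xt)}.$$

Taking $xt/(1+xt)$ as the new variable gives the classical Kummer integral

$$M(v)=\frac{x^{-a}}{\Gamma(a)}\int_0^1t^{a-1}(1-t)^be^{-t/x}\,dt=E\big[(1-x\Gamma_a)^b1_{\{x\Gamma_a<1\}}\big],\tag{9}$$

where $\Gamma_a$ is a Gamma variable of shape $a$ and scale one. Hence $M(v)\le1$.

*Part 1.* Let $\omega(t)=(1-t)^be^{bt}1_{\{t<1\}}\in[0,1]$. Exponential tilting in Eq. 9 gives

$$M(v)=(1+bx)^{-a}\,E\,\omega\Big(\frac{x\Gamma_a}{1+bx}\Big).$$

Here $x=O(d^{-3/2})$. By Chebyshev's inequality, $P(\Gamma_a>d)=O(1/d)$. On the event $\{\Gamma_a\le d\}$, Taylor's formula gives

$$\ln\omega\Big(\frac{x\Gamma_a}{1+bx}\Big)=-\frac{bx^2a^2}2+O\Big(\frac{|\Gamma_a-a|}d+d^{-1/2}\Big),$$

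and all terms are bounded. Since $E|\Gamma_a-a|\le\sqrt d$, we obtain $\ln M(v)=-abx+\frac12x^2ab(b-a)+O(d^{-1/2})$. In the original variables,

$$\ln M(v)=-\frac{c\sqrt d}2\,v(1-v)-\frac{c^2}2\,v(1-v)\Big(v-\frac12\Big)+O(d^{-1/2}).\tag{10}$$

Now $u(1-u)-v(1-v)=(2v-1-\Delta/\sqrt d)\,\Delta/\sqrt d$. The second term of Eq. 10 is Lipschitz in $v$ and changes sign under $v\mapsto1-v$. Hence

$$\ln\frac{M(v)}{M(u)}=\Big(v-\frac12\Big)\big(c\Delta-c^2v(1-v)\big)+O\Big(\frac{1+\Delta^2}{\sqrt d}\Big).$$

Subtracting $\ln(v/u)=(v-\frac12)\ell(v)-\ln\frac u{1-v}$ gives Eq. 4.

*Part 2.* Let $\chi_v=-x\,\partial_x\ln M(v)$. Write $\langle\cdot\rangle$ for the average under the density proportional to the integrand in Eq. 9, and put $p=\langle t\rangle/x$. Differentiation gives

$$\chi_v=a-p,\qquad x\,\partial_x\chi_v=p+p^2-\langle t^2\rangle/x^2 .$$

In particular, $\chi_v\to vd/2$ as $x\to\infty$. Integrating the derivative of $t^a(1-t)^{b+1}e^{-t/x}$ over $[0,1]$ gives $\langle t^2\rangle/x^2=pd/2-\chi_v/x$. Therefore

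$$x\,\partial_x\chi_v=\frac{\chi_v}x+p^2-\Big(\frac d2-1\Big)p .$$

Subtract the same equation for $u$. At any $x$ where $\chi_v=\chi_u$, we get

$$x\,\partial_x(\chi_v-\chi_u)=\frac d2\,(v-u)\Big(\frac{\Delta\sqrt d}2+1-2\chi_u\Big).\tag{11}$$

We next bound $\chi_u$ from below. By Eq. 9,

$$M(v)=\frac1{\Gamma(a)}\int_{\mathbb R}(1-e^{t+\ln x})^b\,1_{\{t+\ln x<0\}}\,e^{at-e^t}\,dt .$$

The integrand is log-concave in $(t,\ln x)$, and marginals of log-concave functions are log-concave [14]. So $\chi_v$ is nondecreasing in $x$, and so is $\chi_u$. Comparing Eq. 10 at $c=C/2$ and at $c=C$, we find for all $c\ge C$ that

$$\chi_u\ge\frac{C\sqrt d\,u(1-u)}{4\ln2}-O(1).$$

For $v\in I$, $|\Delta|\le\Delta_0$ and large $d$, we have $u<v$, and $u(1-u)$ is bounded away from zero. For a large enough $C$, the right-hand side of Eq. 11 is therefore negative whenever $c\ge C$.

The function $\chi_v-\chi_u$ is positive near infinity. If it had a zero with $c\ge C$, its derivative at the largest zero would be nonnegative, which contradicts Eq. 11. So $\chi_v>\chi_u$ for $c\ge C$, and $M(v)/M(u)$ decreases there. □

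### Proof of Theorem 1 (stated in Section 4.1)

We need two lemmas. The first also covers reevaluation, for which we reserve one extra noise variable per iteration. Let $W_n$ be the largest modulus of the at most $2n+3$ variables of law $\mathcal N(0,\tau^2)$ attached to the initialization and to iterations $0,\dots,n$.

**Lemma 3** *Let $U_n$ be $\mathcal A_{n+1}$-measurable with $|U_n|\le C(Y_n^++e^{W_n})$ for a constant $C$. Then a.s.*

$$\frac{U_n}n\to0\qquad\text{and}\qquad\frac1n\sum_{i<n}\big(U_i-E(U_i\mid\mathcal A_i)\big)\to0 .$$

**Proof** Bounding a maximum by a sum gives $Ee^{2W_n}\le(Ee^{4W_n})^{1/2}\le C'\sqrt{n+1}$. By Eq. 8, $E(Y_n^+)^2\le2$. Thus $\sum_nE(U_n^2)/n^2<\infty$. This gives the first claim. The second follows from the strong law for square-integrable martingales. □

The lemma applies to the increments of $S_n$, because a success implies $Y_n>Z_n-\eta_n$. Without reevaluation, it also applies to $R_{n+1}-R_n$, to $Z_{n+1}$, and to $h(Z_{n+1})$ when $0\le h(z)\le C(1+e^z)$.

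**Lemma 4** *Consider a rule without reevaluation, and let $0\le h(z)\le C(1+e^z)$. Assume that*

$$q(z)1_{\{z\ge-\tau^2\}}\le11\tau^4Lh(z)+\varepsilon\tag{12}$$

*holds at $(z,\sigma)=(Z_n,\sigma_n)$ for all $n$. Then, for every $y\ge0$, a.s.,*

$$\bar p\le\varepsilon+e^{-\tau^2/2}\qquad\text{and}\qquad d\,\bar s\le y\,\bar p+e^{-y}.$$

**Proof** By Lemma 3 and telescoping, the averages of $Lh(Z_n)$ tend to zero. By Eq. 12 and Lemma 3 again, successes from states $Z_n\ge-\tau^2$ have upper frequency at most $\varepsilon$.

Each noise value is replaced at most once. The other successes thus have upper frequency at most $P(\eta<-\tau^2)\le e^{-\tau^2/2}$.

Finally, $S_n-S_0$ is at most $y$ times the number of successes plus $\sum_{i<n}(Y_i-y)^+$. By Eq. 8, each summand has conditional mean at most $e^{-y}$, and Lemma 3 concludes. □

**Proof of Theorem 1:** Put $v_1=1-1/(2\tau^2)$ and

$$\theta(v)=\min\{1,\ \tau^{-2}+(2v-1)^+\}.\tag{13}$$

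Define

$$h(z)=\exp\Big(\tau^2\int_{-1}^v\theta\Big),\qquad u=v-\theta(v),\qquad\varepsilon_0=h(\tau^2)e^{-\tau^2/2}.\tag{14}$$

The function $\ln h$ is convex with slope in $(0,1]$. We have $h\ge1$ on $[-\tau^2,\infty)$, and $\varepsilon_0\le e^{2-\tau^2/4}$.

*Case $v\le v_1$.* Here $v-u\ge\tau^{-2}$, $1-u-v\ge\tau^{-2}$ and $u\le1/2$. Let $m(y)=G(-y)e^{-uy-y^2/(2\tau^2)}$. Convexity gives $h(z-y)\ge h(z)e^{-(v-u)y}$. Pairing $y$ with $-y$ and applying Lemma 1, we obtain

$$\begin{aligned}\frac{Lh(z)}{h(z)\phi(z)}&\ge\int_{\mathbb R}G(y)e^{-y^2/(2\tau^2)}(e^{uy}-e^{vy})\,dy\\&\ge\int_0^\infty m(y)\big(1-e^{-(v-u)y}\big)\big(1-e^{-(1-u-v)y}\big)\,dy .\end{aligned}$$

The same pairing gives $Q(v)\le2\int_0^\infty m$. For $0\le y\le1$ we have $m(y+1)\ge e^{-7/8}m(y)\ge m(y)/3$, so that $\int_1^\infty m\ge\frac14\int_0^\infty m$. Therefore

$$Lh(z)\ge\frac{(1-e^{-1/\tau^2})^2}8\,h(z)q(z)\ge\frac{h(z)q(z)}{11\tau^4}.$$

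*Case $v\ge v_1$.* Here $h(z)=h(\tau^2)e^{z-\tau^2}$. By Eq. 8, $q\le hq\le\varepsilon_0$, and $Lh\ge-hq\ge-\varepsilon_0$.

In both cases Eq. 12 holds for every $\sigma$, with $\varepsilon=(11\tau^4+1)\varepsilon_0$. Lemma 4 with $y=\tau^2/4$ gives the two bounds. □

### Proof of Theorem 2 (stated in Section 4.2)

The upper bound comes from the following proposition, which also serves for Theorems 3 and 4.

**Proposition 1** *Let $I\subset(1/2,1)$ be a compact interval and let $\kappa>0$. Let $\Delta\ge0$ be a Lipschitz function on $\mathbb R$ that vanishes outside $I$. For large $d$, every rule without reevaluation such that*

$$D(v,\sigma_n^2d^{3/2})\ge\Delta(v)+\kappa\qquad\text{whenever }v=Z_n/\tau^2\in I\tag{15}$$

*satisfies $\bar s\le d^6\,\mathcal E(\int\Delta)$ a.s.*

**Proof** Subtract $\Delta/\sqrt d$ from the function $\theta$ of Eq. 13, and define $h$, $u$ and $\varepsilon_0$ by Eq. 14. For large $d$, the new $\theta$ is still nondecreasing. Moreover $\varepsilon_0\le e^2\mathcal E(\int\Delta)$. For $v\notin I$, the two cases in the proof of Theorem 1 apply unchanged.

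Let $v\in I$, so that $u=1-v-\tau^{-2}+\Delta(v)/\sqrt d$. Let $c=\sigma^2d^{3/2}$ satisfy $D(v,c)\ge\Delta(v)+\kappa$. We claim that, for large $d$,

$$K(u)\ge(1+2\kappa')K(v),\tag{16}$$

with $\kappa'>0$ independent of $v$, $c$ and $d$.

Choose $C$ so large that part 2 of Lemma 2 applies and $D(\cdot,C)\ge\Delta+\kappa$ on $I$. Since $cD(v,c)\ge4$, we have

$$c\big(D(v,c)-\Delta(v)\big)\ge\frac{4\kappa}{\kappa+\max\Delta}.$$

For $c\le C$, Eq. 4 now gives Eq. 16. It gives it in particular at $c=C$, and part 2 of Lemma 2 extends it to $c>C$.

Let $z_1=v_1\tau^2$, $y_+=z-\tau^2/2$ and $y_-=z_1-z$. The function $\ln k=\ln(h\phi)$ has derivative $-u$, and $u$ decreases on $[1/2,v_1]$. So $\ln k$ is convex on $[\tau^2/2,z_1]$, and Eq. 7 gives

$$Lh(z)+h(z)q(z)\ge k(z)\int_{-y_-}^{y_+}G(y)e^{uy}\,dy .$$

We bound the two missing tails. Markov's inequality gives $G(y)\le K(v)e^{-vy}$, so for large $d$

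$$\int_{y_+}^\infty G(y)e^{uy}\,dy\le K(v)\frac{e^{-(v-u)y_+}}{v-u}\le\kappa'K(v).$$

By the convexity of $\ln k$ and the bound $\phi(z_1)\le e^{-z_1+\tau^2/2}$,

$$k(z)\int_{-\infty}^{-y_-}G(y)e^{uy}\,dy\le\frac{k(z)e^{-uy_-}}u\le\frac{k(z_1)}u\le\frac{\varepsilon_0}u .$$

Since $hq\le kK(v)$, Eq. 16 yields $Lh+\varepsilon_0/u\ge\kappa'hq\ge\kappa'q$. On $I$, the quantity $u$ is bounded away from zero. Hence Eq. 12 holds with $\varepsilon=O(\tau^4\varepsilon_0)$, and Lemma 4 with $y=\tau^2$ concludes. □

The lower bound requires a drift function in the opposite direction.

**Proposition 2** *Fix a profile $c$ and $\kappa>0$. Let $\delta=d^{-3/10}$ and $z_2=(1/2+\delta)\tau^2$. For large $d$, there are a continuous nondecreasing function $h\ge1$ with $Eh(\eta)\le2$ and a number $B=e^{O(d^{7/5})}$ such that, under the rule of Eq. 5 and for all $z$,*

$$Lh(z)\le-\frac{h(z)q(z)}d+B\,r(z)1_{\{z\le z_2\}},\tag{17}$$

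$$h(z)q(z)\ge\mathcal E(J(c)+\kappa).\tag{18}$$

**Proof** *Step 1: construction.* On $[1/2,1-\delta]$, put $\Delta(v)=D(v,c(v))+\kappa$. This function is $O(\ln d)$, and its Lipschitz constant is $O(1/\delta)$. Define

$$u(v)=\begin{cases}v&\text{if }v\le1/2,\\ \min\big\{v,\ \max\{2\delta,\ 1-v+\Delta(v)/\sqrt d\}\big\}&\text{if }1/2\le v\le1-\delta,\\ 2\delta&\text{if }v\ge1-\delta.\end{cases}$$

For large $d$, the function $u$ is 2-Lipschitz and at most $2/3$. It satisfies $0\le v-u(v)\le(2v-1)^+$, and $u\ge2\delta$ on $[1/2,\infty)$. Set

$$h(z)=\exp\Big(\tau^2\int_0^v(t-u(t))\,dt\Big),\qquad k(z)=h(z)\phi(z)=\phi(0)\exp\Big(-\tau^2\int_0^vu\Big).\tag{19}$$

Then $h=1$ on $(-\infty,\tau^2/2]$, and $\int_z^\infty k\le k(z)/(2\delta)$ for $z\ge\tau^2/2$. In particular $Eh(\eta)\le2$. The truncations near $1/2$ and near $1$ change the integral of $u$ by $O(\delta^2)$, so

$$\int_0^1u=\frac14+\frac{J(c)+\kappa/2}{\sqrt d}+O(\delta^2).\tag{20}$$

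By Eqs. 6 and 7, $hq=kQ$ and $Lh=k(H-Q)$, where

$$H(v)=\int G(y)\exp\Big(\int_0^yu(v-t/\tau^2)\,dt\Big)dy .$$

*Step 2: comparison with $K$.* The estimates of this step are uniform in $\sigma^2d^{3/2}\in[c_-,c_+]$. Let $y_0=d^{5/6}$. Then $y_0^2/\tau^2=O(d^{-1/3})$, while $\delta y_0=d^{8/15}$ is much larger than $\sqrt d$.

For $v\in[\delta,1-\delta]$, Lemma 2 gives $K(v)\ge e^{-O(\sqrt d)}$. By Eq. 8, the range $|y|>y_0$ contributes at most $2e^{-\delta y_0}/\delta$ to $K(v)$. Hence

$$Q(v)=K(v)\big(1+O(d^{-1/3})\big)\qquad(\delta\le v\le1-\delta).\tag{21}$$

For $v\ge1/2$, the inner integral in $H(v)$ is at most $u(v)y+y^2/\tau^2$. It is also at most $2y/3$ for $y>0$, and at most $2\delta y$ for $y<0$. We use the first bound for $|y|\le y_0$ and the other two, with Eq. 8, for $|y|>y_0$. This gives

$$H(v)\le K(u(v))\big(1+O(d^{-1/3})\big)\qquad(v\ge1/2).\tag{22}$$

Now apply Eq. 4 to the pair $(u,v)=(2\delta,1-\delta)$. Its parameter $\Delta$ equals $d^{1/5}$, whereas $D=O(\ln d)$. So $K(1-\delta)/K(2\delta)\to\infty$, and Eq. 21 gives $Q(1-\delta)\ge4K(2\delta)\ge Q(2\delta)$. Since $Q$ is convex,

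$$Q(v)\ge4K(2\delta)\qquad(v\ge1-\delta).\tag{23}$$

Eqs. 21 and 23 together give

$$Q(v)\ge e^{-O(\sqrt d)}\qquad(v\ge1/2).\tag{24}$$

*Step 3: Eq. 17 for $z>z_2$.* For $v\ge1-\delta$, Eqs. 22 and 23 give $H\le Q/2$.

For $1/2+\delta\le v\le1-\delta$, the number $\sqrt d\,(u(v)+v-1)$ lies in $[\Delta(v),d^{1/5}]$, and it is bounded when $v\le3/4$. The error term in Eq. 4 is thus $O(d^{-1/2})$ for $v\le3/4$ and $O(d^{-1/10})$ otherwise. Since $u(v)\ge1-v$, in both ranges

$$\ln\frac{K(v)}{K(u(v))}\ge\frac{c_-\kappa}2\Big(v-\frac12\Big)\ge\frac{c_-\kappa\delta}2 .$$

Because $d^{-1/3}=o(\delta)$, Eqs. 21 and 22 give $H\le(1-1/d)Q$, as required.

*Step 4: Eq. 17 for $z\le z_2$.* By Eq. 24, $q(z)\ge q(z_2)\ge\phi(z_2)e^{-O(\sqrt d)}$. Also $\ln h(z_2)\le\tau^2\delta^2=O(d^{7/5})$. Splitting according to whether $\eta\le z_2$, we get

$$Lh(z)+h(z)q(z)=E\big[h(\eta)1_{\{Y+\eta>z\}}\big]\le h(z_2)q(z)+\frac{k(z_2)}{2\delta}\le e^{O(d^{7/5})}q(z).$$

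For $t\le\tau^2$ we have $\phi(t+1)\ge e^{-2}\phi(t)$. Therefore

$$r(z)\ge q(z+1)=\int G(z-t)\phi(t+1)\,dt\ge e^{-2}\big(q(z)-e^{-\tau^2/2}\big)\ge\frac{q(z)}8 .$$

The last step uses $q(z)\ge e^{-\tau^2(1/8+o(1))}$. This proves Eq. 17.

*Step 5: Eq. 18.* For $v\le1$, Eq. 24 gives $hq\ge k(\tau^2)e^{-O(\sqrt d)}$. Indeed $k$ decreases on $[\tau^2/2,\infty)$, and $q(z)\ge q(\tau^2/2)$ when $v\le1/2$.

For $v=1+t$ with $t\ge0$, we have $hq=k(\tau^2)e^{-2\delta\tau^2t}Q(v)$. On the unit ball, the density of $\mathrm e_1+\sigma\mathcal N$ is at least $(2\pi\sigma^2)^{-d/2}e^{-2/\sigma^2}$. The ball has volume at least $(4/d)^{d/2}$, and $\sigma^2d\to0$. Hence, for large $d$,

$$G(y)\ge\exp(-y-2d^{3/2}/c_-)\qquad(y\ge0).\tag{25}$$

By Eq. 6, it follows that $Q(v)\ge\exp(\tau^2t^2/2-2d^{3/2}/c_-)$. For a large constant $C_1$ and $t\ge C_1d^{-1/4}$, this is at least $e^{2\delta\tau^2t}$. For smaller $t$, we use Eq. 24 and $2\delta\tau^2t=O(d^{29/20})$.

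In all cases $hq\ge k(\tau^2)e^{-O(d^{29/20})}$. Since $29/20<3/2$, Eqs. 19 and 20 give Eq. 18. □

**Proof of Theorem 2:** The function $D(v,c(v))$ is positive, continuous and integrable on $(1/2,1)$. Given $j<J(c)$, we can therefore choose $I$, $\kappa$ and $\Delta$ satisfying Eq. 15 with $\int\Delta>j$. Proposition 1 gives $\bar s\le\mathcal E(j)$ for large $d$.

For the lower bound we use three results of [15] on an irreducible Markov chain with drift operator $L$.

- If a finite function $h\ge0$ is bounded on a small set, $Lh$ is bounded above on that set, and $Lh\le-\varepsilon<0$ outside it, then the chain is positive Harris recurrent (Theorem 11.3.4).
- If such a chain has invariant probability $\mu$, and $Lh\le-f_1+f_2$ with $h,f_1,f_2$ finite and nonnegative, then $\mu(f_1)\le\mu(f_2)$ (Theorem 14.3.7).
- For such a chain, time averages of a $\mu$-integrable function converge a.s. to its integral, from any initial law (Theorem 17.0.1). By truncation, this extends to all nonnegative functions.

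Under the rule of Eq. 5, $(Z_n)_n$ is a Markov chain. Its kernel dominates the positive density $t\mapsto G(z-t)\phi(t)$, so it is irreducible with respect to Lebesgue measure. For $z\le z_2<t$, this density is at least $e^{-2d^{3/2}/c_-}\phi(t)$ by Eq. 25. Thus $(-\infty,z_2]$ is a small set.

Take $h$ from Proposition 2, and note that $Lh\le Eh(\eta)\le2$. By Eqs. 17 and 18, the chain is positive Harris recurrent and

$$\mu(r)\ge\frac{\mathcal E(J(c)+\kappa)}{dB}.$$

Lemma 3 gives $R_n/n\to\mu(r)$ and $Z_n/n\to0$ a.s. So the speed exists and equals $\mu(r)/d$, which is finite by Theorem 1. Since $\ln(d^2B)=o(d^{3/2})$, we have $s\ge\mathcal E(J(c)+2\kappa)$ for large $d$. As $\kappa>0$ is arbitrary, the theorem follows. □

### Proof of Theorem 3 (stated in Section 4.3)

Let $c_d=\sigma^2d^{3/2}\to c$. On compact subsets of $(1/2,1)$, the function $D(\cdot,c_d)$ converges uniformly to $D(\cdot,c)$ if $0<c<\infty$, and to $+\infty$ otherwise. Given $j<J(c)$, there are thus fixed $I$, $\kappa$ and $\Delta$, with $\int\Delta>j$, for which Eq. 15 holds for all large $d$. Proposition 1 gives the first claim.

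On the compact set $[0,\infty]$, the function $J$ has the unique minimizer $c=\pi\sqrt3$, with value $\pi/\sqrt{12}$. Theorem 2 shows that this constant profile achieves the stated speed. The first claim, applied along convergent subsequences of $(c_d)$, gives both optimality and uniqueness. □

### Proof of Theorem 4 (stated in Section 4.4)

For every $c>0$ and $1/2<v<1$,

$$D(v,c)\ge D(v,c^*(v))=2\sqrt{v(1-v)\ell(v)} .$$

The substitution $t=2v-1$ shows that the right-hand side has integral $J^*$. Given $j<J^*$, we can thus choose $I$, $\kappa$ and $\Delta$, with $\int\Delta>j$, for which Eq. 15 holds for every rule. Proposition 1 gives the upper bound.

As $m\to\infty$, the integrable functions $D(v,\min(c^*(v),m))$ decrease to $D(v,c^*(v))$. Their integrals tend to $J^*$, and Theorem 2 gives the lower bound.

Finally, by the Cauchy–Schwarz inequality,

$$J^*<2\Big(\int_{1/2}^1\ell(v)\,dv\int_{1/2}^1v(1-v)\,dv\Big)^{1/2}=\frac\pi{\sqrt{12}} .$$

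The inequality is strict because $\ell(v)$ is not proportional to $v(1-v)$. □

### Proof of Theorem 5 (stated in Section 5)

The upper bounds rest on a bound for a single iteration.

**Lemma 5** *Let $d\ge3$ and $\lambda=1-2/d$. For all $\sigma,\tau>0$ and all real $z$,*

$$E\big[Y1_{\{Y+\eta>z\}}\big]\le4e^{-\lambda^2\tau^2/8}.$$

**Proof** Let $\nu=d/2-1$, $v_0=\lambda/2=\nu/d$ and $\beta=\sigma^{-2}$. Let $f$ be the density of $Y$, and put

$$w(y)=e^{v_0y}f(y)-e^{-v_0y}f(-y).$$

*Step 1: $w$ changes sign at most once on $(0,\infty)$.* The variable $\|\mathrm e_1+\sigma\mathcal N\|$ has the noncentral chi density, proportional to $\rho^{\nu+1}e^{-\beta\rho^2/2}I_\nu(\beta\rho)$. Here $I_\nu$ is the modified Bessel function. Thus $e^{v_0y}f(y)$ is proportional to $e^{F(-y/d)}$, where

$$F(t)=2t-\frac\beta2e^{2t}+\ln I_\nu(\beta e^t).$$

We use the following classical identities [16], in which $j_{\nu,i}$ are the positive zeros of the Bessel function of order $\nu$:

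$$I_\nu(x)=\frac{(x/2)^\nu}{\Gamma(\nu+1)}\prod_{i\ge1}\Big(1+\frac{x^2}{j_{\nu,i}^2}\Big),\qquad\frac{xI_\nu'(x)}{I_\nu(x)}=\nu+\frac{xI_{\nu+1}(x)}{I_\nu(x)}.$$

The ratio $I_{\nu+1}(x)/I_\nu(x)$ is at most one. Indeed, it is the mean of the first coordinate $\zeta_1$ on the unit sphere of $\mathbb R^d$ under the weight $e^{x\zeta_1}$.

With $p_i=x^2/(x^2+j_{\nu,i}^2)$, these facts give $2\sum_ip_i\le x$. Since $x\,\partial_xp_i=2p_i(1-p_i)$, the function $V=(x\,\partial_x)^2\ln I_\nu$ satisfies

$$xV'(x)=8\sum_ip_i(1-p_i)(1-2p_i)\le4x .$$

Now $F''(t)=-2\beta e^{2t}+V(\beta e^t)$. Hence, for $t\ge0$,

$$F''(t)-F''(-t)\le-2\beta(e^{2t}-e^{-2t})+4\beta(e^t-e^{-t})\le0 .$$

So $F(-t)-F(t)$ is convex on $[0,\infty)$ and vanishes at zero. There is therefore $y^*\in[0,\infty]$ such that $w\le0$ on $(0,y^*)$ and $w\ge0$ on $(y^*,\infty)$.

*Step 2: a sign inequality.* By Lemma 2,

$$2\int_0^\infty w(y)\sinh(v_0y)\,dy=M(\lambda)-1\le0 .$$

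The function $\psi(y)=ye^{-y^2/(2\tau^2)}/\sinh(v_0y)$ is nonnegative and decreasing, and it extends continuously to $[0,\infty]$. By Step 1, $\psi w\le\psi(y^*)w$. Hence

$$E\big[Ye^{v_0Y-Y^2/(2\tau^2)}\big]=\int_0^\infty\psi(y)w(y)\sinh(v_0y)\,dy\le0 .\tag{26}$$

*Step 3: conclusion.* By Fubini's theorem,

$$E\big[Y1_{\{Y+\eta>z\}}\big]=\int_z^\infty\phi(t)\,E\big[Ye^{tY/\tau^2-Y^2/(2\tau^2)}\big]\,dt .$$

The inner expectation increases with $t$. By Eq. 26, it is nonpositive for $t\le v_0\tau^2$. It therefore suffices to treat $z\ge v_0\tau^2$.

For such $z$, Chernoff's bound gives $P(\eta>z-y)\le e^{v_0y-v_0^2\tau^2/2}$. By Eq. 8, $Y^+$ is stochastically smaller than a standard exponential variable. Thus

$$E\big[Y1_{\{Y+\eta>z\}}\big]\le e^{-v_0^2\tau^2/2}\,E\big[Y^+e^{v_0Y^+}\big]\le\frac{e^{-v_0^2\tau^2/2}}{(1-v_0)^2}\le4e^{-\lambda^2\tau^2/8}.\qquad\square$$

**Proof of Theorem 5:** *Part 1.* Lemma 5 bounds $E(S_{n+1}-S_n\mid\mathcal A_n)$ for every policy and rule. Lemma 3 turns this into the almost sure bound.

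*Part 2.* The increments of $S_n$ are independent and integrable. Their common law is that of $Y1_{\{Y+\eta-\eta'>0\}}$, where $\eta'$ is an independent copy of $\eta$. Apply Lemma 5 with $z=0$ and with $\sqrt2\,\tau$ in place of $\tau$, and then the strong law of large numbers.

*Part 3.* Each period starts with a fresh overvaluation of density $\phi$. The blocks of increments of $S_n$ over successive periods are thus independent, identically distributed and integrable. So the speed exists and equals $E(S_T-S_0)/(dT)$. It remains to show that $E(S_T-S_0)\ge d$. Below, $Z_T$ and $R_T$ are taken before the reevaluation that starts the second period.

Apply Proposition 2 with $c\equiv1$ and $\kappa=1$, and let $z_3=(1/2+d^{-1/4})\tau^2$. Eqs. 19 and 24 give

$$\ln h(z_3)=(1+o(1))\,\tau^2d^{-1/2},\qquad\ln q(z_3)\ge-\tau^2\Big(\frac18+\frac{d^{-1/4}}2\Big)-O(d^{3/2}).$$

By the choice of $T$, we have $Tq(z_3)/d\ge h(z_3)$ for large $d$.

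Let $N=\min\{T,\inf\{n:Z_n>z_3\}\}$. Either $Z_N>z_3$ or $N=T$, so in both cases $h(Z_N)+Nq(z_3)/d\ge h(z_3)$. For $n<N$ we have $h(Z_n)q(Z_n)\ge q(z_3)$. Summing Eq. 17 up to the bounded stopping time $N$ gives

$$h(z_3)\le Eh(Z_N)+\frac{q(z_3)}d\,E(N)\le Eh(Z_0)+B\,E(R_N-R_0)\le2+B\,E(R_T-R_0).$$

Since $\ln B=O(d^{7/5})$, it follows that $E(R_T-R_0)\ge\exp(\Omega(d^{3/2}))$.

On the other hand, $Z_T$ is at most the maximum of $T+1$ variables of law $\mathcal N(0,\tau^2)$. Hence

$$E(Z_T-Z_0)\le\tau\sqrt{2\ln(T+1)}=O(d^2).$$

As $S_n=R_n-Z_n$, we conclude that $E(S_T-S_0)\ge d$ for large $d$. □
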